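# A Short Proof of Bisimulation Invariance for Conditional Belief on Uniform Plausibility Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In an epistemic plausibility model, each agent has a range of states that she cannot tell apart, and she orders these states by plausibility. Knowledge ($K$) and safe belief ($B^+$) are ordinary box modalities on such models, so they come with ordinary bisimulations. Conditional belief ($B^c$) speaks about the most plausible states satisfying a formula, and its obvious back-and-forth clauses quantify over the whole language.

Demey [7] asks whether structural clauses can replace these syntactic ones. We take his answer in Theorem 28 to be the main theorem of that paper. It says that, between uniform and locally connected models,

- **(a)** every $\{K,B^+\}$-bisimulation preserves all formulas of $\mathcal L(K,B^+,B^c)$;
- **(b)** if the models are also image-finite, then $\{K,B^+\}$-bisimilar states are $\{K,B^c\}$-bisimilar.

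His proof of (a) translates conditional belief away, using a definition of the kind found in Boutilier [6] and Baltag and Smets [3]. Part (b) is then recovered from (a) by a Hennessy–Milner theorem. This is the simplest earlier route that we know. Later work by Andersen, Bolander, van Ditmarsch and Jensen [1] and by Baltag and Cinà [2] develops other notions of bisimulation, designed for conditional belief itself.

This paper obtains (a) and (b) together from one observation: *to match a most plausible $\alpha$-state, take a most plausible one among its bisimulation partners.* Checking this takes one step back and one step forth, and the rest is the usual induction on formulas. No definability theorem, translation or Hennessy–Milner theorem is needed. The argument assumes uniformity, but neither local connectedness nor image-finiteness. It also shows that the given relation is itself the bisimulation required in (b).

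Sections 2 and 3 fix the definitions. Section 4 gives the proof, adapts it to the strict plausibility modality, and compares it with earlier arguments. Section 5 derives Demey's dynamic extension of the theorem without reduction axioms.

## 2 Epistemic plausibility models

We work in the setting of [7], with a fixed set $G$ of agents and a fixed set $Prop$ of proposition letters. For a pre-order $\le$, put
$$\mathrm{Min}_{\le}(X)=\{x\in X\mid \text{for all } y\in X,\ y\le x\text{ implies }x\le y\}.$$
The pre-order is *well-founded* if $\mathrm{Min}_\le(X)\neq\emptyset$ whenever $X\ne\emptyset$. We write $x<y$ for "$x\le y$ and not $y\le x$". Lower states are more plausible.

**Definition 1.** An *epistemic plausibility model*, or simply a *model*, is a tuple $\mathbb M=\langle W,\{\sim_i\},\{\le_{i,w}\},V\rangle$. Here $W$ is a non-empty set and $V\colon Prop\to\wp(W)$. For each $i\in G$ and $w\in W$, the relation $\sim_i$ is an equivalence relation on $W$, and $\le_{i,w}$ is a well-founded pre-order on $W$. The $\sim_i$-class of $w$ is written $[w]_i$. The model is

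- *uniform* if $w\sim_i v$ implies ${\le_{i,w}}={\le_{i,v}}$;
- *locally connected* if $w\sim_i v$ implies $w\le_{i,w}v$ or $v\le_{i,w}w$;
- *image-finite* if every class $[w]_i$ is finite.

The language $\mathcal L(K,B^+,B^c)$ is generated by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid B_i^+\varphi\mid B_i^{\varphi}\varphi .$$
Other languages are likewise named by their operators. The truth set of $\varphi$ in $\mathbb M$ is written $[\![\varphi]\!]^{\mathbb M}$.

**Definition 2.** Letters and Boolean connectives have their usual semantics. At a state $w$,

- $K_i\varphi$ holds iff $\varphi$ holds throughout $[w]_i$;
- $B_i^+\varphi$ holds iff $\varphi$ holds throughout ${\downarrow_i}w:=\{v\in[w]_i\mid v\le_{i,w}w\}$;
- $B_i^\alpha\varphi$ holds iff $\varphi$ holds throughout $\mathrm{Best}_i^\alpha(w):=\mathrm{Min}_{\le_{i,w}}([\![\alpha]\!]^{\mathbb M}\cap[w]_i)$.

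## 3 Bisimulations

Let $Z\subseteq W\times W'$ be a relation between models $\mathbb M$ and $\mathbb M'$. Primed states belong to $\mathbb M'$, and the sets attached to them are computed there. If $wZw'$, we call $w$ and $w'$ *partners*.

We say that $Z$ *preserves* $\varphi$ if partners always agree on $\varphi$. We say that $Z$ *matches* $X\subseteq W$ with $X'\subseteq W'$ if every member of either set has a partner in the other. In these terms, Definitions 6–8 and 10 of [7] read as follows.

**Definition 3.** Suppose that $Z$ preserves all proposition letters. Consider the following clauses, each required for all $i\in G$ and all $(w,w')\in Z$.

- $(K)$: $Z$ matches $[w]_i$ with $[w']_i$.
- $(B^+)$: $Z$ matches ${\downarrow_i}w$ with ${\downarrow_i}w'$.
- $(B^c)$: $Z$ matches $\mathrm{Best}_i^\alpha(w)$ with $\mathrm{Best}_i^\alpha(w')$, for every formula $\alpha$.

For a set $S$ of operators, $Z$ is an *$S$-bisimulation* if it satisfies the clauses named in $S$, with $\alpha$ ranging over $\mathcal L(S)$.

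The following is immediate from the definition of matching.

**Fact 4.** If $Z$ preserves $\varphi$ and matches $X$ with $X'$, then $\varphi$ holds throughout $X$ iff it holds throughout $X'$.

## 4 Structural bisimulations

### 4.1 Choosing a minimal partner

A partner of a minimal state need not be minimal. For instance, take a one-state model and a uniform model whose only class is a two-element strict chain, with all letters true everywhere. The total relation between them is a $\{K,B^+\}$-bisimulation, and it links the single state to the top of the chain. So the partner has to be chosen.

**Lemma 5.** Let $Z$ be a $\{K,B^+\}$-bisimulation between uniform models. If $Z$ preserves $\alpha$ and $wZw'$, then $Z$ matches $\mathrm{Best}_i^\alpha(w)$ with $\mathrm{Best}_i^\alpha(w')$ for every agent $i$.

*Proof.* All states in this proof lie in $[w]_i$ or $[w']_i$. By uniformity, agent $i$ has a single order $\le$ throughout the first class, and a single order $\le'$ throughout the second.

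Let $v\in\mathrm{Best}_i^\alpha(w)$. By $(K)$, the state $v$ has partners in $[w']_i$. By well-foundedness, choose $v'$ to be $\le'$-minimal among them. Then $v'$ satisfies $\alpha$. To see that $v'\in\mathrm{Best}_i^\alpha(w')$, let $u'\le'v'$ be an $\alpha$-state in $[w']_i$. We must show that $v'\le'u'$.

- *Back.* Clause $(B^+)$ at $(v,v')$ gives $u\le v$ with $uZu'$. Since $u$ satisfies $\alpha$, the minimality of $v$ gives $v\le u$.
- *Forth.* Clause $(B^+)$ at $(u,u')$ now gives $t'\le'u'$ with $vZt'$.

Thus $t'$ is a partner of $v$ with $t'\le'u'\le'v'$. The choice of $v'$ yields $v'\le't'$, and hence $v'\le'u'$. The other half of the matching follows by exchanging the two models. $\square$

**Theorem 6.** Let $Z$ be a $\{K,B^+\}$-bisimulation between uniform models. Then:

1. $Z$ preserves every formula of $\mathcal L(K,B^+,B^c)$;
2. $Z$ is a $\{K,B^+,B^c\}$-bisimulation, and in particular a $\{K,B^c\}$-bisimulation.

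*Proof.* Part 1 is by induction on formulas. Letters are preserved by definition, and the Boolean steps are immediate. If $Z$ preserves $\alpha$ and $\varphi$, then it preserves $K_i\varphi$, $B_i^+\varphi$ and $B_i^\alpha\varphi$ by Fact 4, the required matchings being given by $(K)$, $(B^+)$ and Lemma 5 respectively. Lemma 5 therefore applies to every $\alpha$, which is part 2. $\square$

Statements (a) and (b) of the introduction are special cases, so the proof of the main theorem is complete.

Uniformity cannot be omitted, even for finite, locally connected models.¹

**Example 7.** Let $W=\{u,v,w\}$ form a single class for every agent. Let $p$ hold only at $u$, and let all other letters be false everywhere. In $\mathbb M$, the order at every state is $u<v<w$. The model $\mathbb M'$ differs only in that the order at $w$ is $v<u<w$. In both models,
$${\downarrow_i}u=\{u\},\qquad {\downarrow_i}v=\{u,v\},\qquad {\downarrow_i}w=W,$$
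so the identity is a $\{K,B^+\}$-bisimulation. Yet $B_i^\top p$ is true at $\mathbb M,w$ and false at $\mathbb M',w$.

> ¹ The incomparable states in the proof of [7, Theorem 14] might suggest that connectedness is needed too. However, as that example is described in the text, $K(p\to q)$ separates its two distinguished states, so they are not $K$-bisimilar. The theorem itself, that $B^c$ is not definable from $K$ and $B^+$ over all models, is correct and follows from Example 7.

### 4.2 Using the strict order

Demey's alternative solution [7, Theorem 24, parts 3 and 4] uses a modality $[>_i]$, where $[>_i]\varphi$ holds at $w$ iff $\varphi$ holds throughout $\{v\in[w]_i\mid v<_{i,w}w\}$. The bisimulation clause $([>])$ requires $Z$ to match these sets whenever $wZw'$. Here any partner will do, and image-finiteness is again unnecessary.

**Theorem 8.** A $\{K,[>]\}$-bisimulation $Z$ between uniform models preserves every formula of $\mathcal L(K,[>],B^c)$ and is a $\{K,B^c\}$-bisimulation.

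*Proof.* Suppose that $Z$ preserves $\alpha$, that $wZw'$, and that $v\in\mathrm{Best}_i^\alpha(w)$. Write $\le$ and $\le'$ for the orders of the two classes, as before. By $(K)$, pick a partner $v'\in[w']_i$ of $v$. It satisfies $\alpha$.

If $[w']_i$ contained an $\alpha$-state $u'<'v'$, clause $([>])$ at $(v,v')$ would give an $\alpha$-state $u<v$ in $[w]_i$, contradicting the minimality of $v$. So $v'\in\mathrm{Best}_i^\alpha(w')$. By symmetry, the conclusion of Lemma 5 holds. The proof of Theorem 6 now applies with $[>]$ in place of $B^+$. $\square$

### 4.3 Comparing the proofs

The route through definability has four components. Write $\hat K_i=\neg K_i\neg$.

1. One proves both directions of $B_i^\alpha\varphi\leftrightarrow\big(\hat K_i\alpha\to\hat K_i(\alpha\wedge B_i^+(\alpha\to\varphi))\big)$ on uniform, locally connected models [7, Theorem 27].
2. One applies this recursively to translate every formula into $\mathcal L(K,B^+)$.
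3. One proves invariance for $\mathcal L(K,B^+)$ by induction.
4. For (b), one shows that modal equivalence is a $\{K,B^c\}$-bisimulation, using finite conjunctions of distinguishing formulas [7, Theorem 13]. This is where image-finiteness enters.

Our proof keeps the induction in step 3, with one more case, and replaces the other three steps by Lemma 5. Step 1 can itself be proved briefly, so for (a) alone the saving is modest. The larger saving is that (b) needs no further argument: the matching that drives the induction is exactly the clause that (b) asks for.

We claim no novelty for the fact that (a) survives without connectedness. It can also be obtained from the longer definition of $B_i^\alpha\varphi$ as
$$K_i\big(\alpha\to\neg B_i^+\neg(\alpha\wedge B_i^+(\alpha\to\varphi))\big),$$
which goes back to Boutilier [6]; see [5, Section 3] for the unconditional case. We have not seen part 2 of Theorem 6 stated elsewhere.

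The closest precedent for our choice of $v'$ is in Andersen et al. [1], who compare states through the most plausible members of their bisimulation classes. They build this comparison into a new definition of bisimulation, on models whose epistemic classes are finite and totally pre-ordered. Lemma 5 uses the same idea only to pick a witness for an ordinary bisimulation, so it needs no derived order or equivalence closure. Its two steps also resemble the familiar argument that bounded morphisms of pre-orders send final clusters to final clusters.

## 5 Dynamics and bisimulation

Theorem 29 of [7] extends (a), for uniform and locally connected models, to the results of a public announcement or a radical upgrade. Its proof uses reduction axioms. We follow the other standard method of dynamic epistemic logic, which is to check that the update respects bisimulation; cf. the treatment of upgrades as definable changes of relations in [4]. By Theorem 6, only $(K)$ and $(B^+)$ need checking.

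**Definition 9.** Let $P=[\![\varphi]\!]^{\mathbb M}$.

- If $P\ne\emptyset$, the *public announcement* $\mathbb M!\varphi$ is the restriction of $\mathbb M$ to $P$.
- The *radical upgrade* $\mathbb M{\Uparrow}\varphi$ changes only the orders. Each $\le_{i,w}$ is kept within $P$ and within $W\setminus P$, and every state in $P$ is placed strictly below every state outside $P$.

Both operations produce models. For restrictions this is clear. For upgrades, the new relation is a pre-order, and a non-empty set $X$ has a minimal element: take an old minimal element of $X\cap P$, or of $X$ if $X\cap P=\emptyset$. Both operations preserve uniformity, because equal orders are changed in the same way.

**Theorem 10.** Let $Z$ be a $\{K,B^+\}$-bisimulation between uniform models $\mathbb M$ and $\mathbb M'$. Let $\varphi\in\mathcal L(K,B^+,B^c)$ have truth sets $P$ and $P'$ in these models.

1. If $P$ and $P'$ are non-empty, then $Z\cap(P\times P')$ is a $\{K,B^+\}$-bisimulation between $\mathbb M!\varphi$ and $\mathbb M'!\varphi$.
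2. $Z$ is a $\{K,B^+\}$-bisimulation between $\mathbb M{\Uparrow}\varphi$ and $\mathbb M'{\Uparrow}\varphi$.

In either case, partners that survive the update satisfy the same formulas of $\mathcal L(K,B^+,B^c)$ in the updated models.

*Proof.* The sets attached to a surviving state $w$ change as follows, and likewise in $\mathbb M'$.

| Update | New $[w]_i$ | New ${\downarrow_i}w$ |
|---|---|---|
| $!\varphi$ | $[w]_i\cap P$ | ${\downarrow_i}w\cap P$ |
| ${\Uparrow}\varphi$, with $w\in P$ | $[w]_i$ | ${\downarrow_i}w\cap P$ |
| ${\Uparrow}\varphi$, with $w\notin P$ | $[w]_i$ | ${\downarrow_i}w\cup([w]_i\cap P)$ |

By Theorem 6, $Z$ preserves $\varphi$. Hence partners fall under the same row, and whenever $Z$ matches $X$ with $X'$, it matches $X\cap P$ with $X'\cap P'$. Unions of matched sets are matched too. So $(K)$ and $(B^+)$ hold after the update, and the letters are unaffected. The last assertion is Theorem 6 applied to the updated models. $\square$

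Since the updated models are again uniform and linked by a $\{K,B^+\}$-bisimulation, the theorem can be iterated along any finite sequence of updates that the two states survive.

## 6 Conclusion

On uniform epistemic plausibility models, the back-and-forth clauses for knowledge and safe belief imply those for conditional belief, because a minimal partner of a minimal $\alpha$-state is again a minimal $\alpha$-state. This proves both parts of Demey's Theorem 28, and leads to his Theorem 29, without local connectedness or image-finiteness. The result gives a sufficient condition for equivalence in conditional belief. Bisimulations that characterize this equivalence, under suitable assumptions on the models, are the subject of [1, 2].
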